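# Packing Steiner Trees: Dimension and Affine Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E)$ be a graph with edge capacities and let $T_1,\dots,T_N$ be node sets of total size $t$. The Steiner tree packing polyhedron is the convex hull of all ways to connect each $T_k$ by an edge set without exceeding the capacities. Its dimension is $\mathcal{NP}$-hard to determine, because it is hard to tell whether the polyhedron is empty. We ask what happens for fixed $t$. Emptiness is then easy to decide, but linear optimization over the polyhedron remains $\mathcal{NP}$-hard. We show that the dimension and the affine hull can nevertheless be computed in time $f(t)$ times a polynomial in the input size. Moreover, the affine hull of a nonempty Steiner tree packing polyhedron is defined by equations whose number of nonzero coefficients is bounded in terms of $t$ alone. Both results hold for all undirected graphs and all positive integer capacities. They rest on an extension of the vital linkage theorem of Robertson and Seymour: in a solvable disjoint paths problem with boundedly many paths, every large set of nodes that are used by all solutions is split by a comparatively small separator.

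## 1 Introduction

Given a graph $G$ with edge capacities $c$ and a list $\mathcal N=\{T_1,\dots,T_N\}$ of node sets, called nets, a *Steiner tree packing* connects each net by an edge set so that no edge $e$ serves more than $c_e$ nets. Grötschel, Martin and Weismantel [GMW96a] introduced the associated polyhedron $\mathrm{STP}(G,\mathcal N,c)$ in order to solve routing problems in VLSI-design. They observed that its dimension reacts irregularly to small changes of the graph, and that computing it is at least as hard as deciding whether a packing exists. They therefore studied special instances, mainly complete graphs with disjoint nets, for which the polyhedron has full dimension.

This hardness argument concerns emptiness only. It leaves open whether the dimension is hard when emptiness is easy, and we have found no treatment of this question. The natural test case is a fixed total number $t$ of terminals, where emptiness can be decided in polynomial time [RS95]. The usual way to find an affine hull is to optimize a sequence of linear functions [ELP82]. That is not available here, since linear optimization over $\mathrm{STP}(G,\mathcal N,c)$ is $\mathcal{NP}$-hard already for two nets with two terminals each [LMS92].

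We prove the following for arbitrary graphs, capacities and net lists.

- The dimension and the affine hull can be computed in time $f(t)$ times a polynomial (Theorem 5.2). Whether an inequality involving $d$ edges defines a facet can be decided in time $f(t,d)$ times a polynomial (Corollary 5.3).
- If a packing exists, the affine hull is defined by equations with at most $f(t)$ nonzero coefficients, however large the graph is (Theorem 6.3).

An equation can only involve edges that every packing uses. The number of these edges is not bounded in terms of $t$, and our main task is to show that they cannot be highly connected to each other. The closest earlier result is the vital linkage theorem [RS09]. It bounds the tree-width of a graph in which a disjoint paths problem has a unique solution and this solution covers all nodes. Much better bounds were recently obtained in [CGKTW26], and a version for paths that must visit prescribed nodes in [TW26]. These versions also assume a unique solution covering all nodes. The related irrelevant node theorems [RS12], [CGKTW26] find an avoidable node deep inside a large wall, but do not address the nodes along its boundary. Our Theorem 3.4, which builds on [RS09], needs neither uniqueness nor covering and applies to the nodes common to all solutions wherever they lie.

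Section 2 fixes notation and states the results we use. Section 3 treats the nodes common to all solutions of a disjoint paths problem. In section 4 we derive a decomposition of Steiner tree packing instances along small cuts. It yields the algorithms in section 5 and the short equations in section 6.

## 2 Definitions and Notation

Graphs are finite, undirected and loopless, and may have parallel edges. For node sets $W,W'$ we write $[W:W']$ for the edges between them, $E(W)$ for the edges inside $W$, and $\delta(W)$ for the edges with exactly one end in $W$.

An *instance* $(G,\mathcal N,c)$ consists of a graph $G=(V,E)$, positive integer capacities $c_e$, and nets $T_1,\dots,T_N\subseteq V$ with at least two *terminals* each. Nets may overlap. We set $t:=\sum_k|T_k|$ and assume without loss of generality that $c_e\le N$.

A *packing* is a tuple $(S_1,\dots,S_N)$ of edge sets such that $T_k$ lies in one component of $(V,S_k)$ for each $k$ and each edge $e$ lies in at most $c_e$ of the sets. As in [GMW96a], the sets $S_k$ need not be minimal. The packing *saturates* $e$ if exactly $c_e$ of the sets contain $e$. Its incidence vector $x\in\mathbb R^{\mathcal N\times E}$ has $x^k_e=1$ for $e\in S_k$ and $x^k_e=0$ otherwise. The convex hull of these vectors is $\mathrm{STP}(G,\mathcal N,c)$.

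An instance is *feasible* if it has a packing. In this case $\Lambda$ denotes the space of all $\lambda$ for which $\lambda^Tx$ is constant on the polyhedron. The dimension of the polyhedron is then $N|E|-\dim\Lambda$.

**Problem 2.1 (The affine hull problem)**

*Instance:* A triple $(G,\mathcal N,c)$ as above.

*Problem:* Decide whether it is feasible. If so, find a basis of $\Lambda$ and the corresponding right-hand sides.

For $N=1$ the affine hull is given by $x_e=1$ for the bridges that separate terminals, cf. [GM90]. Feasibility is $\mathcal{NP}$-complete for $N=2$ [KPS90] and for nets of size two [KL84]. So it does not help to bound only the number or only the size of the nets. By *fixed-parameter time* we mean a computable function of the parameters (of $t$, unless others are named) times a polynomial in the input size.

A *linkage* is a family of node-disjoint paths. Two linkages are *equivalent* if they join the same pairs of ends. A linkage is *vital* if it covers all nodes and no other linkage is equivalent to it. We use two theorems of Robertson and Seymour.

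**Theorem 2.2 ([RS95])** *Given a graph and disjoint node sets of total size $t$, one can decide in fixed-parameter time whether there are node-disjoint connected subgraphs that contain these sets, one each.*

**Theorem 2.3 ([RS09])** *There is a function $w$ such that every graph with a vital linkage of at most $\kappa$ paths has tree-width at most $w(\kappa)$.*

One may take $w(\kappa)=2^{\mathrm{poly}(\kappa)}$ [CGKTW26]. All bounds below are therefore computable.

The *line graph* of $(G,c)$ has $c_e$ nodes for each edge $e$, called the *copies* of $e$. Two of its nodes are adjacent if their edges have a common end. To *attach a node at* $v\in V$ means to add a new node adjacent to all copies of edges in $\delta(v)$. Attaching one node at $v$ for every $k$ and every $v\in T_k$, we see from Theorem 2.2 that feasibility can be decided in fixed-parameter time.

An edge of a feasible instance is *unavoidable* if every packing uses it. The set of these edges is denoted by $U$. It can be found by $|E|$ feasibility tests.

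**Lemma 2.4** *Let $\lambda\in\Lambda$ and $\lambda_e^k\neq0$. Then every packing has $e\in S_k$ or saturates $e$. In particular, $e\in U$. Moreover, $x^k_e$ does not change when we pass from one packing to another by removing edges from its sets.*

**Proof.** If $e\notin S_k$ and $e$ is not saturated, adding $e$ to $S_k$ gives a packing with a different value of $\lambda^Tx$. This is impossible. Removing $e$ from $S_k$ would produce just this situation, which proves the last statement. $\square$

## 3 Unavoidable Nodes of a Linkage

Throughout this section $H$ is a graph and $L$ is a linkage in $H$ with at most $\kappa$ paths. A node is *unavoidable* if it lies on every linkage equivalent to $L$. We fix a set $X$ of unavoidable nodes. We call $X$ *splittable* if $V(H)$ is the disjoint union of sets $A,S,B$ with $[A:B]=\emptyset$ and
$$|X\cap A|>2|S|,\qquad |X\cap B|>2|S|.$$
We will show that $X$ is splittable whenever it is large. The proof uses the following structure.

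**Definition 3.1** *A **$(q,m)$-ladder** consists of disjoint directed subpaths $R_1,\dots,R_q$ of $L$ (rails) and disjoint connected node sets $C_1,\dots,C_m$ of $H$ (cells) such that*

*(i) each rail is a sequence of $m$ nonempty subpaths, the $i$-th of which is its intersection with $C_i$;*

*(ii) every node of $L$ that lies in a cell lies on a rail;*

*(iii) each cell $C_i$ contains a node $r_i\in X$ of $R_1$.*

The direction of each rail may be chosen freely. We first show that a long ladder cannot have many rails. Sliding paths between parallel rails is a familiar device, see for instance [FKMPW14].

**Lemma 3.2** *For $q=w(\kappa)+2$ and $m=3q^{q+1}+2$ there is no $(q,m)$-ladder.*

**Proof.** Suppose there is one. Partition each cell into $q$ connected sets, each containing the piece of one rail, and contract these sets. Every cell becomes a connected graph on $\{1,\dots,q\}$. There are at most $q^q$ trees on this set, so $3q$ of the cells $C_2,\dots,C_{m-1}$ have a common spanning tree $\Theta$.

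For $n\ge1$ we build a graph $H_n$ from $L$. First replace each rail $R_j$ by a path $(j,0),(j,1),\dots,(j,n+1)$ with the same ends, and call the resulting linkage $L_n$. Then add the edges $(j,i)(j',i)$ for all $jj'\in\Theta$ and $1\le i\le n$. The nodes with second entry $i$ form *column* $i$.

Deleting what is not needed and contracting the rails between the selected cells shows that $H_{3q}$ is a minor of $H$. The ends of $L$ are contracted into those of $L_{3q}$, and a node of $X$ is contracted into each $(1,i)$, $1\le i\le3q$. It therefore suffices to find a linkage equivalent to $L_{3q}$ that misses one of these nodes.

In $H_q$, the unions of one rail and one of the columns $1,\dots,q$ are connected and pairwise intersecting, and no $q-1$ nodes meet them all. They form a bramble of order at least $q$, so $H_q$ has tree-width at least $q-1>w(\kappa)$ [ST93]. By Theorem 2.3 some linkage $L'\ne L_q$ is equivalent to $L_q$. If $L'$ contained all rail edges, it would contain no edge of a column and would equal $L_q$. Hence it omits an edge $(j,i)(j,i+1)$.

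Insert $2q$ new columns between columns $i$ and $i+1$. This gives $H_{3q}$. Extend $L'$ across the new columns along those rails on which it passes from column $i$ to column $i+1$. The other rails are *free*, and there is at least one of them.

Number the new columns $1,\dots,2q$. Let $j_0,j_1,\dots,j_d=1$ be a shortest path in $\Theta$ from the set of free rails to rail 1, so that $d<q$. For $a=1,\dots,d$, let the path on rail $j_a$ move to rail $j_{a-1}$ in new column $a$ and return in new column $2q-a$. The paths remain disjoint and keep their ends. None of them meets rail 1 in new column $q$, a contradiction. $\square$

Next we show that a ladder can be widened as long as $X$ is not splittable.

**Lemma 3.3** *For all $q,m\geq 1$ there is a number $M=M(\kappa,q,m)$ with the following property. If $X$ is not splittable and there is a $(q,M)$-ladder, then there is a $(q+1,m)$-ladder.*

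**Proof.** Set
$$s=(\kappa+q)m^2,\quad g=q!,\quad z=gs+2q,\quad n=3z+4q+1,\quad \ell=sn,\quad M=2sg\ell .$$
Divide the ladder into $2sg$ *blocks* of $\ell$ consecutive cells. Let $D_a$ be the union of the cells of block $a$, and let $O_a=V(L)\setminus D_a$. For each $a$ separately, contract each cell of block $a$ to a node and apply Menger's theorem to these nodes and $O_a$.

Suppose that for some $a$ we obtain $s$ disjoint paths. We may assume that their inner nodes lie outside $D_a\cup O_a$. Since $L-D_a$ consists of at most $\kappa+q$ paths, one of these, say $R$, contains $m^2$ of their ends. By the theorem of Erdős and Szekeres we can direct $R$ and select $m$ of the paths so that they start in cells with indices $i_1<\dots<i_m$ and end on $R$ in this order.

For $j<m$ form a new cell from the cells $i_j,\dots,i_{j+1}-1$, the $j$-th path, and the nodes of $R$ from the $j$-th end up to, but excluding, the next one. The last new cell consists of cell $i_m$ and the last path. The covered parts of the old rails and of $R$ are the rails of a $(q+1,m)$-ladder.

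We may thus assume the other outcome for every $a$. There are fewer than $s$ *bad* cells in block $a$, with union $B_a$, and a set $Y_a$ of fewer than $s$ nodes outside $D_a$, such that $B_a\cup Y_a$ meets every path from $D_a$ to $O_a$. We show in four steps that $X$ is splittable.

(1) *There are $g$ blocks with disjoint surroundings.*

Draw an arc from block $a$ to block $b$ if $Y_a$ meets $D_b$. All outdegrees are below $s$, so the underlying graph is $(2s-1)$-colourable. Choose $g$ pairwise nonadjacent blocks and let $Y$ be the union of their sets $Y_a$. Then $|Y|\le gs$, and $Y$ misses the chosen blocks.

For a chosen block $a$, let $K_a$ be the set of nodes reachable from $D_a\setminus B_a$ in $H-Y-B_a$, and put $V_a=K_a\cup D_a$. Then $V_a\cap O_a=\emptyset$. Let $b$ be another chosen block. The set $D_b$ is connected, misses $Y\cup B_a$ and meets $O_a$, so $K_a\cap D_b=\emptyset$. Likewise $K_b\cap D_a=\emptyset$. A node of $K_a\cap K_b$ would be joined to $D_b$ within $K_b$, hence by a path avoiding $Y\cup B_a$, and $K_a$ would meet $D_b$. So the sets $V_a$ are pairwise disjoint.

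(2) *There is a chosen block $a$ with the following property. Let $I$ and $J$ be the sets of first and last nodes of the rails within this block. Then every system of $q$ disjoint $I$–$J$ paths in $H[V_a]$ contains all nodes $r_i$ of the block.*

Otherwise every chosen block has such a system that misses one of its nodes $r_i$. In the order of the blocks, these systems induce permutations $\sigma_1,\dots,\sigma_g$ of the rails. Two of the $q!+1$ products $\sigma_j\cdots\sigma_1$, $0\le j\le g$, are equal. So some nonempty run of consecutive $\sigma_j$ has the identity as its product. Replace the rails in the corresponding blocks by their systems. By (1) we obtain a linkage. It is equivalent to $L$ and misses a node of $X$, which is impossible.

Fix this block and renumber its cells $C_1,\dots,C_\ell$. By (2) and Menger's theorem, each $r_i$ lies in a set $S_i$ of at most $q$ nodes that meets all $I$–$J$ paths in $H[V_a]$. This set consists of one node from each rail.

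(3) *For $q<i\le\ell-q$, the sets $C_1\cup\dots\cup C_{i-q}$ and $C_{i+q}\cup\dots\cup C_\ell$ lie in different components of $H[V_a]-S_i$.*

Some cell $C_j$ with $i-q\le j<i$ misses $S_i$. The rail $R_1$ joins $I$ to this cell without meeting $S_i$. If a node of $S_i$ lay in a cell before $C_j$, its rail would join $C_j$ to $J$ without meeting $S_i$. Hence $S_i$ misses $C_1\cup\dots\cup C_{i-q}$, which is connected and contains $I$. The same argument applies on the side of $J$.

(4) *$X$ is splittable.*

Since $\ell=sn$, there are $n$ consecutive cells $C_u,\dots,C_v$ none of which is bad. Set $S=Y\cup S_{u+q}\cup S_{v-q}$, so that $|S|\le z$. By (3), the $3z+1$ cells $C_{u+2q},\dots,C_{v-2q}$ lie in one component $A$ of $H-S$.

Suppose that $A$ meets a cell of the block with index at most $u$ or at least $v$. Take a shortest path in $A$ from $C_{u+2q}$ to the union of these cells. It avoids $Y$ and meets $B_a$ at most in its last node. So it lies in $V_a$, contrary to (3).

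Consequently $A$ misses $B_a$. Thus $A\subseteq K_a$, and $A$ misses $O_a$. Any other block contributes $\ell>3z$ nodes of $X$ to $O_a$. Hence both $A$ and $V(H)\setminus(A\cup S)$ contain more than $2z$ nodes of $X$. This contradicts the hypothesis. $\square$

Together the two lemmas give the main result of this section.

**Theorem 3.4** *There is a computable function $h$ such that, for every linkage with at most $\kappa$ paths in any graph, every set of at least $h(\kappa)$ unavoidable nodes is splittable.*

**Proof.** Let $p=w(\kappa)+2$ and $m_p=3p^{p+1}+2$. Put $m_q=M(\kappa,q,m_{q+1})$ for $q=p-1,\dots,1$, and $h(\kappa)=\kappa m_1$. If $|X|\ge h(\kappa)$, some path of $L$ contains $m_1$ nodes of $X$, and cutting it into subpaths gives a $(1,m_1)$-ladder. If $X$ were not splittable, Lemma 3.3 would turn this into a $(p,m_p)$-ladder, contrary to Lemma 3.2. $\square$

**Remark 3.5** *For a vital linkage all nodes are unavoidable, and Theorem 3.4 amounts to a bound on the tree-width. In general the tree-width of $H$ may be arbitrary. The separator $S$ is a separator of all of $H$, so it also cuts the connections through avoidable nodes.*

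## 4 Decomposing an Instance along Small Cuts

In this section we transfer Theorem 3.4 to a feasible instance $(G,\mathcal N,c)$. For $D\subseteq E$, let $G_D$ arise from $G$ by subdividing each $e\in D$ with a node $z_e$. Both halves of $e$ get capacity $c_e$. Put $Z_D=\{z_e\mid e\in D\}$.

Select one half of each edge in $D$. Contracting the other halves turns every packing in $G_D$ into a packing in $G$, and all packings in $G$ arise in this way. In particular, both halves of every $e\in U$ are unavoidable in $G_U$. From now on $h$ stands for $h(2t)$.

**Lemma 4.1** *For every $X\subseteq Z_U$ with $|X|\ge h$ there is a node set $W$ of $G_U$ with $|X\cap W|>2|\delta(W)|$ and $|X\setminus W|>2|\delta(W)|$.*

**Proof.** Take a packing in $G_U$ whose sets are minimal, and hence are trees. Cut each tree at its terminals and at its nodes of degree at least three. This gives at most $2t$ paths in total. A *routing* for capacities $c'\le c$ is a family of paths with the same ends in which each edge $e$ occurs at most $c'_e$ times. Every routing yields a packing and therefore uses all halves.

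Choose an integral $c'$ with $1\le c'\le c$ minimal such that a routing exists. Then every routing for $c'$ uses each half $e$ exactly $c'_e$ times.

Let $H$ be the line graph of $(G_U,c')$ with a separate node attached at each end of each path. A routing gives a linkage $L$ in $H$ between the attached nodes. Conversely, each linkage equivalent to $L$ gives a routing that uses every edge at most as often as the linkage uses its copies. Hence all copies of halves are unavoidable nodes.

For each $z\in X$ select one copy of one half at $z$. By Theorem 3.4 the selected nodes are split by some $A,S,B$. Let $W$ consist of the ends of all edges that have a copy in $A$. An edge with a copy in $B$ has no end in $W$. So all copies of the edges in $\delta(W)$ lie in $S$, and $|\delta(W)|\le|S|$. A node $z\in X$ lies in $W$ if its selected copy is in $A$, and outside $W$ if it is in $B$. The statement follows. $\square$

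**Definition 4.2** *A **decomposition for $D$** is a rooted binary tree of nonempty node sets of $G_D$ with the following properties. The root is the set of all nodes. Every inner member is the disjoint union of its two children. Every leaf is a single node or is disjoint from $Z_D$. The **width** is the maximum of $|\delta(W)|$ over all members $W$.*

Leaves disjoint from $Z_D$ may be arbitrarily large. Tree decompositions with such leaves are used in [JS24]. The next proof follows the scheme by which tree-width is approximated in [RS95].

**Lemma 4.3** *There is a decomposition for $U$ of width at most $\beta:=3h+3$, and it can be found in fixed-parameter time.*

**Proof.** Write $Z=Z_U$. Starting at the root, we process sets $W$ with $d:=|\delta(W)|\le h+1$. If $W$ qualifies as a leaf, we stop. If $d<h$, we split off one node $z\in Z\cap W$ and process $W\setminus\{z\}$. This is possible since $z$ has degree two.

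Let $d\ge h$. By a maximum flow computation we look for $d$ edge-disjoint paths that start with the edges of $\delta(W)$, continue inside $W$, and end in distinct nodes of $Z\cap W$. We distinguish two cases.

(1) *The paths do not exist.* A minimum cut gives a set $W'\subsetneq W$ with
$$|\delta(W')|+|Z\cap(W\setminus W')|<d.$$
If $W'\neq\emptyset$, we split it off and process it. From $W\setminus W'$ we split off the nodes of $Z$ one at a time. The sets arising in this way have cuts of size at most $d+|\delta(W')|+2|Z\cap(W\setminus W')|\le3d$.

(2) *The paths exist.* Let $X$ be the set of their last nodes. By Lemma 4.1 there is a set $A$ with $|X\cap A|>2a$ and $|X\setminus A|>2a$, where $a=|\delta(A)|$. We find one by computing a minimum cut for each bipartition of $X$.

More than $a$ of the paths ending in $X\setminus A$ avoid $\delta(A)$. Their first edges have no end in $A$, so $|\delta(W\cap A)|<(d-a)+a=d$. Likewise $|\delta(W\setminus A)|<d$. We split $W$ into these two sets and process both.

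The tree has fewer than $2|V(G_U)|$ members, which gives the running time. $\square$

## 5 Computing the Dimension

Although general linear functions are hard to optimize over the polyhedron, those that can occur in an equation are not.

**Lemma 5.1** *Suppose we are given a feasible instance, a decomposition for $D\subseteq E$ of width $\omega$, and a rational vector $\lambda$ that vanishes on all edges outside $D$. In fixed-parameter time with parameters $t$ and $\omega$ we can minimize $\lambda^Tx$ over $\mathrm{STP}(G,\mathcal N,c)$ and find the coordinates on $D$ of an optimal packing.*

**Proof.** We work in $G_D$. Net $k$ pays $\lambda^k_e$ for the selected half of $e\in D$, and all other edges are free. By the observation at the beginning of section 4, this does not change the optimum.

For a member $W$ of the decomposition, let $B(W)$ consist of the nodes of $W$ that are terminals or ends of edges in $\delta(W)$. Then $|B(W)|\le t+\omega$. A *state* is a tuple $\pi=(\pi_1,\dots,\pi_N)$ of partitions of $B(W)$. Let $\mathrm{val}(W,\pi)$ be the least cost of sets $S_1,\dots,S_N\subseteq E(W)$ that respect the capacities and are such that each class of $\pi_k$ lies in one component of $(W,S_k)$.

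Inside a leaf all edges are free, so the value is $0$ or $\infty$. It is $0$ if and only if the $\pi_k$ have coarsenings whose classes of size at least two, taken as separate nets, form a feasible instance on $W$. Indeed, the components of the $S_k$ supply such coarsenings. Conversely we may unite the edge sets that belong to the same $k$. So Theorem 2.2 settles the leaves.

Let $W$ have children $W_1,W_2$. We enumerate all states $\pi^1,\pi^2$ of the children and all assignments of nets to the at most $\omega$ edges of $[W_1:W_2]$ within their capacities. We keep the combinations that connect every class of every $\pi_k$. Then $\mathrm{val}(W,\pi)$ is the least sum of $\mathrm{val}(W_1,\pi^1)$, $\mathrm{val}(W_2,\pi^2)$ and the cost of the assignment.

At the root we take the state in which $\pi_k$ consists of $T_k$ and singletons. Backtracking gives the required coordinates. $\square$

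**Theorem 5.2** *Problem 2.1 can be solved in time $f(t)$ times a polynomial in the input size, where $f$ is computable. In particular, the dimension of $\mathrm{STP}(G,\mathcal N,c)$ can be computed within this time.*

**Proof.** We test feasibility, compute $U$ and apply Lemma 4.3. By Lemma 2.4 it suffices to find the affine hull of the projection $P$ of the polyhedron onto the coordinates on $U$. By Lemma 5.1 we can optimize over $P$.

We now proceed as in [ELP82]. Maintain a nonempty set of affinely independent 0/1-points of $P$. Compute a basis of the equations they satisfy, and minimize and maximize each left-hand side over $P$. If all of them are constant on $P$, we are done. Otherwise an optimal point violates an equation and is added to the set. There are at most $N|U|+1$ rounds, and all numbers have polynomial size. $\square$

For complete graphs with disjoint nets, [GMW96a] determines when the trivial and the capacity inequalities define facets. We can now decide this for any instance, and for any inequality that involves few edges.

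**Corollary 5.3** *Let $a^Tx\ge\alpha$ be a rational inequality whose nonzero coefficients lie on a set $D$ of $d$ edges. In fixed-parameter time with parameters $t$ and $d$ we can decide whether it is valid for $\mathrm{STP}(G,\mathcal N,c)$ and, if so, compute the dimension of the face it defines.*

**Proof.** A *scheme* consists of sets $D_1,\dots,D_N\subseteq D$ that respect the capacities and, for each $k$, a partition of the set formed by $T_k$ and the ends of the edges in $D$. We require that $D_k$ connects $T_k$ once the classes are contracted. The *instance of the scheme* has the graph $G-D$, and its nets are the classes of size at least two. It has at most $t+2dN$ terminals. If it has no nets, it counts as feasible and has no unavoidable edges.

Every packing gives a scheme with a feasible instance: take $D_k=S_k\cap D$ and the partition induced by the components of $(V,S_k\setminus D)$. Conversely, every packing of the instance of a scheme combines with the $D_k$ to a packing with $S_k\cap D=D_k$. By enumerating the schemes we can thus decide whether the inequality is valid and whether its face is nonempty.

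Suppose both hold. Fix a scheme with a feasible instance that attains the value $\alpha$, and let $U'$ be the set of unavoidable edges of this instance. For $e\notin D\cup U'$, some packing in the face avoids $e$, and it stays in the face when $e$ is added to any net. So the equations of the face vanish outside $D\cup U'$.

Apply Lemma 4.3 to the instance of the scheme. Then restore the subdivided edges of $D$ and split off their nodes $z_e$ first. This gives a decomposition for $D\cup U'$ whose width is larger by at most $2d$. Lemma 5.1, applied to $\lambda+Ka$ with a sufficiently large $K$ of polynomial size, minimizes $\lambda^Tx$ over the face. We finish as in Theorem 5.2. $\square$

## 6 Short Equations

In this section we show that long equations are never needed. We first find a homogeneous tube that contains many edges of a given long equation. Then we cut the equation in two inside the tube.

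The instance is assumed to be feasible. Components of $G$ without terminals contain no unavoidable edges, and we delete them. Let $\hat G$ arise from $G$ by replacing each edge $e$ by a *bundle* of $c_e$ parallel copies. Put $b=t\beta$ and $r=2bt+1$.

A colouring of the edges of $\hat G$ with $0,1,\dots,N$ is *feasible* if colour $k$ connects $T_k$ for every $k\ge1$. Colour 0 means "unused". A feasible colouring $\varphi$ gives the packing in which $S_k$ consists of the edges with a copy of colour $k$. We denote its incidence vector by $x(\varphi)$. Every packing arises in this way.

A *pipe* of width $q\ge1$ consists of disjoint node sets $C_1,\dots,C_m$ without terminals (cells) and disjoint sets $F_0,\dots,F_m$ of $q$ edges of $\hat G$ each, such that $\delta(C_i)=F_{i-1}\cup F_i$. The *segment* $[i,j]$ is formed by $C_i\cup\dots\cup C_j$ and all edges incident with this set. Its *inputs* are the edges of $F_{i-1}$ and its *outputs* are those of $F_j$. We regard the outer ends of these $2q$ boundary edges as distinct new nodes.

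A path *through* a segment starts with an input and ends with an output. We require that a pipe comes with $q$ edge-disjoint paths through $[1,m]$, its *rails*. Each rail has exactly one edge in each $F_i$, and we number the edges of $F_i$ by their rails.

Consider a colouring of a segment with $0,1,\dots,b$. Its *pattern* records the colours of the numbered inputs and outputs, and which pairs of them are *joined*, that is, lie in one component of a nonzero colour. The *type* of a segment is the set of all its patterns.

**Definition 6.1** *A **tube** for $D\subseteq E$ is a pipe with five cells and width at most $b$ such that every cell is connected, every cell contains both ends of at least $r$ edges of $D$, and all segments have the same type.*

**Lemma 6.2** *There is a computable function $f_0$ such that every $D\subseteq U$ with $|D|\ge f_0(t)$ has a tube.*

**Proof.** A *channel* of length $m$ is a sequence of disjoint node sets $C_1,\dots,C_m$ without terminals, each containing both ends of an edge of $D$. In addition, the outer end of each edge of $\hat G$ that leaves their union is given level $0$ or $m+1$. The nodes of $C_i$ have level $i$. Among the edges incident with a cell, let $F_i$ consist of those with one end at level at most $i$ and the other at a level above $i$. The *width* is the maximum of $|F_0|,\dots,|F_m|$. It does not increase if we merge consecutive cells or pass to an interval of cells.

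(1) *For every $M$, if $|D|$ is large in terms of $t$ and $M$, there is a channel of length $M$ and width at most $b$.*

Descend in the decomposition of Lemma 4.3, always to a child containing at least half of the current nodes of $Z_D$. At least $\log_2|D|$ steps lose such a node. So we obtain a long chain of members in which each difference of consecutive sets meets $Z_D$. At most $t$ differences contain a terminal, and we pass to a long interval without them. Then we keep only every $(2\beta+1)$-th set and obtain $W_0\subset\dots\subset W_M$.

Each difference now contains more than $2\beta$ nodes of $Z_D$, and at most $2\beta$ edges leave it. So it contains both ends of an edge of $D$. Put $C_i=(W_i\setminus W_{i-1})\cap V$ and give level 0 to the outer ends in $W_0$. The width is at most $N\beta\le b$.

Choose numbers $m_0<\dots<m_{b+1}$, each so large in terms of $t$ and its predecessor that the steps below can be carried out. Let $|D|$ be large enough for (1) with length $m_{b+1}$. The least width of a channel of length $m_j$ is at most $b$ and does not decrease with $j$, so two consecutive values agree. Hence there are numbers $q$, $m$ and $M$, with $M$ large compared to $m$, and a channel of length $M$ and width $q$, such that

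$(*)$ no channel of length at least $m$ has width less than $q$.

Here $q\ge1$, since every component of $G$ contains a terminal. We improve this channel step by step.

(2) *We may assume that the $F_i$ are disjoint and that $\delta(C_i)=F_{i-1}\cup F_i$.*

Merge the cells in groups of $m$. An edge of $F_{i-1}\cap F_i$ would not be incident with the new cell $C_i$. The $m$ old cells in $C_i$ would then form a channel of width less than $q$, contrary to $(*)$. So consecutive $F_i$ are disjoint, which implies both statements.

(3) *We may assume that the channel is a pipe.*

Call $C_i$ *thin* if there are no $q$ edge-disjoint paths through it. By Menger's theorem, a thin cell can be divided into a lower and an upper part, possibly empty, such that fewer than $q$ edges lead from the lower part and the lower levels to the upper part and the higher levels. If there were $2m+1$ thin cells, we could divide every second one. The $m$ sets between consecutive divisions each contain a whole cell, and they would contradict $(*)$. So there is a long interval without thin cells. In this interval all $|F_i|$ equal $q$, and the paths through the cells combine to rails.

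(4) *We may assume that the cells are connected.*

Merge the cells in groups of $qm$. Every component of a new cell is incident with a boundary edge, and so contains the whole passage of a rail through this cell. There are thus at most $q$ components, and one of them contains edges of $D$ from at least $m$ old cells. Its intersections with the old cells, suitably merged, form a channel of length $m$. If there were a second component, this channel would miss a rail and have width less than $q$, contrary to $(*)$.

Finally, merge the cells in groups of $r$ and label each pair $i<j$ with the type of $[i+1,j]$. The number of types is bounded in terms of $t$. By Ramsey's theorem there are six indices all of whose pairs have the same label. The five sets between them form a tube. $\square$

**Theorem 6.3** *There is a computable function $f$ such that, for every feasible instance, the affine hull of $\mathrm{STP}(G,\mathcal N,c)$ is defined by equations with at most $f(t)$ nonzero coefficients each. These coefficients can be chosen as integers of absolute value at most $f(t)!$.*

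**Proof.** The second statement follows from the first by Cramer's rule, applied to the projections onto sets of at most $f(t)$ coordinates.

Put $f(t)=tf_0(t)$ and let $\lambda\in\Lambda$ have more than $f(t)$ nonzero entries. It suffices to write $\lambda$ as a sum of two members of $\Lambda$ with fewer nonzero entries. Let $D$ be the set of edges on which $\lambda$ does not vanish. By Lemmas 2.4 and 6.2 there is a tube $C_1,\dots,C_5$ for $D$. Let $q$ be its width.

(1) *We may assume that some path through $[3,3]$ avoids the bundle of some edge in $D\cap E(C_3)$.*

Suppose not. Since $r>N$, there are distinct $e,e'\in E(C_3)$ and a net $k$ with $\lambda_e^k\ne0\ne\lambda^k_{e'}$. Deleting $e$ divides $G[C_3]$ into two components, one incident with all inputs and the other with all outputs. Let $A$ be the former, and define $A'$ likewise for $e'$. The symmetric difference of $A$ and $A'$ contains no terminal, and its cut in $G$ is $\{e,e'\}$. So a minimal set $S_k$ contains both edges or neither. By Lemma 2.4, $x^k_e=x^k_{e'}$ holds for all packings. Subtracting a multiple of this equation from $\lambda$ reduces the number of nonzero entries, and we are done.

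We now describe how colourings can be rearranged inside the tube. A *run* is a finite sequence of colourings of one-cell segments with $0,\dots,N$, in which the output colours of each member are the input colours of the next. Gluing the members along these *junctions* gives the pattern of the run. The pattern of a run of length two occurs in $[1,2]$, and hence in every segment. By induction, so does the pattern of every run.

A run is *feasible* if some feasible colouring of $\hat G$ has the same boundary colours on $[1,5]$ and joins there only pairs that the run joins as well. Since the tube contains no terminals, we have the following rule.

(R) *Divide a feasible run into five nonempty consecutive parts and give $[i,i]$ any colouring with $0,\dots,N$ that has the pattern of the $i$-th part. Outside the tube keep the feasible colouring just mentioned. The result is feasible.*

A *transition* $Q$ is a family of edge-disjoint paths through a one-cell segment. We write $Q_j$ for its path with input $j$, and call $Q$ *full* if it has $q$ paths. A transition induces a bijection between two subsets of $\{1,\dots,q\}$. By giving the paths distinct colours we see that the set $\mathcal M$ of these bijections is the same for all cells and is closed under composition. It is also closed under restriction and contains the identity. Its permutations of $\{1,\dots,q\}$ form a group $\Gamma$.

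Let $Q$ be full with permutation $\sigma$. Call $i$ and $j$ *adjacent* if inner nodes of $Q_i$ and $Q_j$ are connected in the cell by a path, possibly trivial, that has no edge in $Q$. Since the cell is connected, adjacency defines a connected graph on $\{1,\dots,q\}$. For adjacent $i,j$ we can start along $Q_j$, cross over and finish along $Q_i$, keeping the other paths. Composing with $\sigma^{-1}$, we see that $\mathcal M$ contains the *slide* $j\to i$. This is the bijection that is undefined at $i$, maps $j$ to $i$ and fixes everything else.

(2) *Any two subsets of equal size are related by a member of $\mathcal M$, and $\mathcal M$ is closed under inverses.*

Indistinguishable tokens on a connected graph can be moved from any placement to any other by steps to free adjacent nodes. This proves the first statement. For $\sigma:I\to O$ in $\mathcal M$, take $\rho:O\to I$ in $\mathcal M$ and let $n$ be the order of $\rho\sigma$. Then $\sigma^{-1}=(\rho\sigma)^{n-1}\rho$.

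A *word* is a map $\gamma$ from a set $I\subseteq\{1,\dots,q\}$ to $\{1,\dots,N\}$, and its *size* is $|I|$. It colours a transition $Q$ with input set $I$ by giving $Q_j$ the colour $\gamma(j)$ and all other edges the colour 0. If $Q$ induces $\sigma$, the outputs then carry the word $\sigma\gamma:=\gamma\circ\sigma^{-1}$.

A word is *admissible* if it describes the nonzero colours at a junction of a feasible run. At such a junction we may insert any sequence of transitions whose bijections compose to the identity of $I$, coloured accordingly. The run stays feasible, because each coloured edge of the junction is replaced by a path of its colour.

(3) *Let $\gamma$ be admissible with domain $I$, and let $Q$ be a transition in $[3,3]$ with input set $I$ and bijection $\sigma$. Then $\sigma\gamma$ is admissible, and some feasible colouring agrees on $[3,3]$ with $Q$ coloured by $\gamma$. If $\gamma$ has minimum size among the admissible words, no two paths of $Q$ of equal colour have a common node.*

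Let $\bar Q$ induce $\sigma^{-1}$. For the first two statements insert the rails with inputs in $I$, then $Q$, then $\bar Q$, and apply (R). Now suppose that $Q_j$ and $Q_l$ have equal colour and a common node. Insert $Q,\bar Q,Q,\bar Q$ instead. Edge $l$ of the middle junction lies on a cycle of its colour, so we can give it colour 0. This yields a smaller admissible word.

(4) *Let $\varphi$ be a feasible colouring, and let $Q$ be a largest transition in $[3,3]$ each of whose paths has a single nonzero colour under $\varphi$. Then the word $\gamma$ of these colours is admissible.*

Apply Menger's theorem to each colour $k\geq 1$. It divides the nodes of $[3,3]$ into a left side, containing the outer ends of the inputs, and a right side, containing those of the outputs, such that every edge of colour $k$ between the sides lies on $Q$.

Let $\varphi^-$ keep the colours on $Q$ and, for each $k$, on the edges of colour $k$ within the left side for $k$. All other edges get colour 0. Define $\varphi^+$ in the same way with the right sides. Let $Q$ induce $\sigma$. Then $\varphi^-$ has the input colours of $\varphi$ and the output word $\sigma\gamma$, while $\varphi^+$ has the input word $\gamma$ and the output colours of $\varphi$.

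In the run of length five given by $\varphi$, replace the third member by $\varphi^-,\bar Q,\varphi^+$, where $\bar Q$ induces $\sigma^{-1}$. Represent left nodes by their copies in $\varphi^-$ and right nodes by their copies in $\varphi^+$. Edges within a side are retained. The ends of an edge of $Q_j$ between the sides are connected by way of the two copies of $Q_j$ and a path of $\bar Q$. So the new run is feasible, and $\gamma$ occurs at one of its junctions.

The next step shows that all rails are always occupied.

(5) *Every admissible word has size $q$.*

By (1) there are $e\in E(C_3)$ and $k$ with $\lambda^k_e\ne0$, and a path through $[3,3]$ that avoids the bundle of $e$. Augment this path to a flow of value $q$. Each of the $q-1$ augmenting paths uses at most one copy of $e$. So there is a full transition $Q$ in $[3,3]$ for which
$$K:=\{j\mid Q_j\text{ uses a copy of }e\}\neq\{1,\dots,q\}.$$

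Suppose that the minimum size $p$ of an admissible word is less than $q$. If $p=0$ or $K=\emptyset$, then (3), applied to a restriction of $Q$, gives a packing that avoids $e$. This is impossible. So we can choose adjacent indices $i\in K$ and $j\notin K$. By (2) and (3) there is an admissible word $\gamma$ of size $p$ whose domain $I$ contains $j$ but not $i$.

Restricted to $I$, the transition $Q$ leaves a copy of $e$ unused. By (3) and Lemma 2.4, every admissible word with domain $I$ therefore takes the value $k$ on $K\cap I$. Let $\gamma(l)=k$ with $l\in K\cap I$. The paths with inputs in $K$ have a common node, so $l$ is unique by (3).

Apply the slide $j\to i$. The new word is admissible of size $p$, so $\gamma(j)\neq k$, again by (3). Exchanging the tails of $Q_i$ and $Q_l$ at their common node shows that the transposition of $i$ and $l$ belongs to $\Gamma$. Apply it, and then the slide $i\to j$. We obtain the word $\gamma$ with its values at $j$ and $l$ exchanged. This word is admissible with domain $I$ and does not take the value $k$ on $K\cap I$, a contradiction.

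By (5), the last statement of (3) applies to every admissible word, and its proof works in any cell. In particular, a full transition coloured by an admissible word never uses a colour twice in one bundle.

For $i=2,3,4$ let $E_i=E(C_i)\cup[C_i:C_{i+1}]$, taken in $G$. For a word $\gamma$ of size $q$ and a full transition $Q$ in $[i,i]$, put
$$\psi_i(\gamma,Q)=\sum_{j=1}^q\ \sum_{e\in E_i:\ Q_j\text{ uses a copy of }e}\lambda_e^{\gamma(j)}.$$
For fixed $Q$ this function of $\gamma$ is *additive*, that is, of the form $\sum_j g_j(\gamma(j))$. Let $\lambda'$ agree with $\lambda$ on $E_3$ and vanish elsewhere.

(6) *For $\varphi$, $Q$ and $\gamma$ as in (4), $Q$ is full and $\lambda'^Tx(\varphi)=\psi_3(\gamma,Q)$.*

Fullness follows from (4) and (5). Let $e\in E_3$ and $\lambda_e^k\ne0$. If a path of $Q$ of colour $k$ uses a copy of $e$, it is the only such path, and $x(\varphi)^k_e=1$. Otherwise the feasible colouring provided by (3) saturates $e$, by Lemma 2.4. Then all copies of $e$ lie on paths of $Q$ of other colours, and $x(\varphi)^k_e=0$.

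It remains to express $\psi_3$ by the boundary of $C_3$. We do this by averaging over $\Gamma$, as in the usual proof that the first cohomology of a finite group with coefficients in a real vector space vanishes.

(7) *There are additive functions $g,g'$ such that $\psi_3(\gamma,Q)=g(\gamma)+g'(\sigma\gamma)$ for every admissible $\gamma$ and every full transition $Q$ in $[3,3]$, where $\sigma$ is the permutation of $Q$.*

Let $\gamma_0$ be admissible. Place the parts of its run before and after the junction in $[1,1]$ and $[5,5]$. Fix these two colourings and the colouring outside the tube. By (R), any three full transitions in the middle cells whose permutations compose to the identity complete a feasible colouring. All these colourings have the same value of $\lambda^Tx$, and they agree outside the bundles of $E_2\cup E_3\cup E_4$. So the sum of the three values $\psi_2,\psi_3,\psi_4$ always equals its value $\Psi(\gamma_0)$ for the rails. The function $\Psi$ is additive.

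For each $\tau\in\Gamma$ fix transitions $Q^2_\tau$ in $[2,2]$ and $Q^4_\tau$ in $[4,4]$ that induce $\tau$. With $\gamma_0=\tau^{-1}\gamma$ we obtain
$$\psi_3(\gamma,Q)=\Psi(\tau^{-1}\gamma)-\psi_2(\tau^{-1}\gamma,Q^2_\tau)-\psi_4\big(\sigma\gamma,Q^4_{(\sigma\tau)^{-1}}\big).$$
As $\tau$ runs through $\Gamma$, so does $(\sigma\tau)^{-1}$. Taking the average gives (7) with
$$g(\gamma)=\frac1{|\Gamma|}\sum_{\tau\in\Gamma}\Big(\Psi(\tau^{-1}\gamma)-\psi_2(\tau^{-1}\gamma,Q^2_\tau)\Big),\qquad g'(\gamma)=-\frac1{|\Gamma|}\sum_{\tau\in\Gamma}\psi_4(\gamma,Q^4_\tau).$$

By (6) and (7), there are numbers $\mu(\hat e,k)$ such that every feasible colouring $\varphi$ satisfies
$$\lambda'^Tx(\varphi)=\sum_{\hat e\in F_2\cup F_3}\mu(\hat e,\varphi(\hat e)).$$
Permuting the colours within bundles preserves feasibility and $x(\varphi)$. After averaging over these permutations, we may assume that $\mu(\hat e,k)$ depends only on $k$ and the bundle of $\hat e$. In each bundle of $F_2\cup F_3$ the colours are nonzero and distinct. So the right-hand side equals $\mu^Tx(\varphi)$ for a vector $\mu\in\mathbb R^{\mathcal N\times E}$ with at most $2qN<r$ nonzero entries.

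Consequently both summands in
$$\lambda=(\lambda'-\mu)+(\lambda-\lambda'+\mu)$$
belong to $\Lambda$. The vectors $\lambda'$ and $\lambda-\lambda'$ have disjoint supports. Each has at least $r$ nonzero entries, on $E(C_3)$ and $E(C_1)$ respectively. So both summands have fewer nonzero entries than $\lambda$. $\square$

The bound in Theorem 6.3 has to grow with $t$.

**Example 6.4** *Join two nodes $u,v$ by $N$ parallel edges of capacity one and take $N$ nets $\{u,v\}$. The polyhedron is the assignment polytope, and $\Lambda$ consists of the vectors with $\lambda^k_e=a_e+b_k$. If $a$ is not constant, every net has a nonzero entry. If $a$ is constant and $\lambda\neq0$, some net has $N$ of them. So every nontrivial equation has at least $N=t/2$ nonzero coefficients.*

## Conclusions

For a fixed number of terminals, the hardness of linear optimization over the Steiner tree packing polyhedron does not extend to its affine hull. The edges that can occur in an equation are separated from each other by small cuts. This suffices to compute the dimension, to recognize the facets among inequalities on few edges, and to generate all equations from short ones.

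The functions of $t$ that our proofs give are very large, and the algorithms are not meant for practical use. For the length of the equations we only know the linear lower bound of Example 6.4. We leave open whether a number of nonzero coefficients polynomial in $t$ always suffices.
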